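# A Short Proof of the Stability-Interval Theorem for a Discrete-Time, Time-Delayed Lur'e Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paredes, Islam, Kouba, and Bernstein studied a discrete-time feedback loop consisting of strictly proper, asymptotically stable linear dynamics, a delay, a washout filter, and a saturation. For the loop without saturation, they proved that the stabilizing gains form an interval when the delay is large, and they found the limit of this interval as the delay increases. This paper gives a short proof of all five parts of their theorem, based on two elementary inequalities for stable polynomials. The proof uses neither the Nyquist criterion nor an enumeration of crossover frequencies, and it allows zeros on the unit circle. Counterexamples show that their separate assertion of asymptotic periodicity for the saturated loop is false as stated.

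## I. Introduction

A Lur'e model is a linear system in feedback with a memoryless nonlinearity. If the nonlinearity is a saturation and the loop is unstable at small amplitudes, then the model can oscillate without periodic forcing. It is therefore useful to know which gains stabilize the small-signal dynamics.

For a discrete-time loop with a washout filter and a long delay, this question is answered by [1, Theorem 2.2], whose proof is the main mathematical content of [1]. That proof uses the Nyquist criterion to show that the stabilizing gains form an interval. To find the limiting interval, it enumerates the phase-crossover frequencies and shows that they approach the frequency of peak gain. This step occupies equations (16)–(45) of [1], with cases for the signs of the transfer function at $\pm1$, the parity of the delay, and the location of the peak. Related models are treated in [2], [3], and the stable interval containing zero gain is characterized for a fixed loop in [2]. We know of no other proof of the full theorem.

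The proof given here rests on two properties of a stable polynomial:

1. Its phase increases along the unit circle. Evaluating the phase derivative at a single point shows that the stabilizing gains have no gaps when the delay is large.
2. Its magnitude at a point inside the circle is bounded by its scaled magnitude at the reflected point. Evaluating this bound at a single point gives the limiting interval.

Both properties are classical. The first underlies Rantzer's phase-growth condition [4], and the second is the reciprocal-polynomial inequality of Schur–Cohn theory [5]. Logarithmic derivatives are used to determine the direction of unit-circle crossings by Boyd [6] and by Hare and Jankauskas [7, Section 7]. Large-delay spectra in continuous time are analyzed in [8].

Parts *i*)–*iii*) of the theorem are proved by condensing arguments of [1], [2]. The simplification lies in the proofs of *iv*) and *v*), which count no encirclements and treat both signs of the gain at once. In particular, *v*) is obtained without any information about phase. The same proof covers zeros on the unit circle, a case left open in [1].

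Section II states and proves the theorem. Section III shows that the other theorem of [1], which concerns periodicity of the saturated loop, is false as stated. Section IV gives conclusions.

Let $\mathbb N\triangleq\{0,1,2,\ldots\}$, and let $\mathbb T$ be the unit circle. The largest magnitude of a root of a polynomial $p$ is written $\operatorname{spr}(p)$, and $p$ is *asymptotically stable* if $\operatorname{spr}(p)<1$. We use the standard fact that $\operatorname{spr}$ is continuous on the monic polynomials of a given degree. If $\zeta\in\mathbb T$ is neither a zero nor a pole of the rational function $f$, define

$$\varphi_f(\zeta)\triangleq\operatorname{Re}\frac{\zeta f'(\zeta)}{f(\zeta)}.$$

Then $\varphi_{fg}=\varphi_f+\varphi_g$, and every continuous branch $\angle f$ of the phase satisfies $\frac{\mathrm d}{\mathrm d\theta}\angle f(e^{\jmath\theta})=\varphi_f(e^{\jmath\theta})$.

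## II. Time-Delayed Linear Feedback Model

Let $G=N/D\neq0$, where $N$ and $D$ are coprime real polynomials, $D$ is monic and asymptotically stable, and $m\triangleq\deg N<n\triangleq\deg D$. These are the assumptions of [1], except that $N$ may vanish on $\mathbb T$.

Place $\alpha G$, where $\alpha\in\mathbb R$, in positive feedback with the washout filter $(z-1)/z$ and the delay $z^{-d}$, where $d\in\mathbb N$. With $q(z)\triangleq(z-1)N(z)$, the unit-gain loop transfer function and the characteristic polynomial are

$$L_d(z)\triangleq\frac{q(z)}{z^{d+1}D(z)},\qquad p_{d,\alpha}(z)\triangleq z^{d+1}D(z)-\alpha q(z).$$

The polynomial $p_{d,\alpha}$ is monic of degree $n+d+1$, and

$$p_{d,\alpha}=p_{d,0}\,(1-\alpha L_d).\tag{1}$$

Since $p_{d,0}$ has no roots on $\mathbb T$,

$$\operatorname{spr}(p_{d,\alpha})=1\quad\Longrightarrow\quad\alpha L_d(\zeta)=1\ \text{ for some }\zeta\in\mathbb T.\tag{2}$$

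We first record the two inequalities.

**Lemma 2.1.** Let $p$ be a monic polynomial of degree $\nu\ge1$, and let $\zeta\in\mathbb T$.

*i*) If $\operatorname{spr}(p)<1$, then $\varphi_p(\zeta)>\nu/2$.

*ii*) If $\operatorname{spr}(p)\le1$ and $0<r<1$, then $|p(r\zeta)|\le r^\nu|p(\zeta/r)|$.

**Proof.** For $\lambda\in\mathbb C$, expanding the squared magnitudes gives

$$\operatorname{Re}\frac{\zeta}{\zeta-\lambda}=\frac12+\frac{1-|\lambda|^2}{2|\zeta-\lambda|^2}\qquad(\lambda\ne\zeta)\tag{3}$$

and

$$|\zeta-r\lambda|^2-|r\zeta-\lambda|^2=(1-r^2)(1-|\lambda|^2).$$

Summing (3) over the roots $\lambda$ of $p$ proves *i*). Multiplying the inequalities $|r\zeta-\lambda|\le|\zeta-r\lambda|$ over these roots proves *ii*). $\square$

Define

$$\mathcal S_d\triangleq\{\alpha\in\mathbb R:\operatorname{spr}(p_{d,\alpha})<1\},\qquad\alpha_{d,\mathrm l}\triangleq\inf\mathcal S_d,\qquad\alpha_{d,\mathrm u}\triangleq\sup\mathcal S_d.$$

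Each part of the next result implies the part of [1, Theorem 2.2] with the same number.

**Theorem 2.2.** For all $d\in\mathbb N$, $-\infty<\alpha_{d,\mathrm l}<0<\alpha_{d,\mathrm u}<\infty$, and, for all sufficiently small $\varepsilon>0$:

*i*) $\operatorname{spr}(p_{d,\alpha})$ is less than $1$ on $(\alpha_{d,\mathrm u}-\varepsilon,\alpha_{d,\mathrm u})$, equal to $1$ at $\alpha_{d,\mathrm u}$, and greater than $1$ on $(\alpha_{d,\mathrm u},\alpha_{d,\mathrm u}+\varepsilon)$.

*ii*) $\operatorname{spr}(p_{d,\alpha})$ is less than $1$ on $(\alpha_{d,\mathrm l},\alpha_{d,\mathrm l}+\varepsilon)$, equal to $1$ at $\alpha_{d,\mathrm l}$, and greater than $1$ on $(\alpha_{d,\mathrm l}-\varepsilon,\alpha_{d,\mathrm l})$.

In addition, for some $\bar d\in\mathbb N$ and all $d>\bar d$:

*iii*) If $\theta\in(0,\pi]$ and $G(e^{\jmath\theta})\ne0$, then $L_d(e^{\jmath\theta})\ne0$ and $\frac{\mathrm d}{\mathrm d\theta}\angle L_d(e^{\jmath\theta})<0$.

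*iv*) $\mathcal S_d=(\alpha_{d,\mathrm l},\alpha_{d,\mathrm u})$.

Finally:

*v*) With the quotient interpreted as $\infty$ where its denominator vanishes,

$$\alpha_\infty\triangleq\min_{\theta\in(0,\pi]}\left|\frac{D(e^{\jmath\theta})}{(e^{\jmath\theta}-1)N(e^{\jmath\theta})}\right|$$

exists and is positive. For all $d\in\mathbb N$, $\alpha_\infty\le\min\{-\alpha_{d,\mathrm l},\alpha_{d,\mathrm u}\}$, and

$$\lim_{d\to\infty}(-\alpha_{d,\mathrm l})=\lim_{d\to\infty}\alpha_{d,\mathrm u}=\alpha_\infty.$$

**Proof.** The set $\mathcal S_d$ is open and contains $0$. It is bounded because $q\neq0$ and the coefficients of $p_{d,\alpha}$ have magnitude at most $2^{n+d+1}$ for $\alpha\in\mathcal S_d$. Hence $\alpha_{d,\mathrm l}<0<\alpha_{d,\mathrm u}$ are finite boundary points of $\mathcal S_d$. By continuity, $\operatorname{spr}(p_{d,\alpha})=1$ at every boundary point.

*Proof of i) and ii).* If $\zeta$ is as in (2), then $L_d(\zeta)$ is real, and so $\zeta$ is a zero of $L_d(z)-L_d(1/z)$. This rational function is not identically zero, since its first term has a pole in the open unit disk and its second term has none. Thus only finitely many $\zeta$, and hence only finitely many $\alpha$, occur in (2).

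For small $\varepsilon$, the function $\operatorname{spr}(p_{d,\alpha})-1$ is therefore nonzero and of constant sign on each of the four intervals in *i*) and *ii*). The two inner intervals meet $\mathcal S_d$ and the two outer intervals do not, which determines the signs.

*Proof of iii).* As a function of $\zeta\in\mathbb T$, the right side of (3) is constant if $|\lambda|=1$ and continuous otherwise. Hence $\varphi_{L_0}$, which is a finite signed sum of such terms, has an upper bound $\bar d\in\mathbb N$. For $d>\bar d$, it follows that

$$\varphi_{L_d}(\zeta)=\varphi_{L_0}(\zeta)-d<0\quad\text{for all }\zeta\in\mathbb T\text{ with }L_d(\zeta)\ne0.\tag{4}$$

The only zeros of $L_d$ on $\mathbb T$ are $1$ and those of $G$, so *iii*) holds.

*Proof of iv).* Suppose that $\gamma\in(\alpha_{d,\mathrm l},\alpha_{d,\mathrm u})\setminus\mathcal S_d$, and choose $\beta\in\mathcal S_d$ with $\beta/\gamma>1$. On the closed segment from $\gamma$ to $\beta$, let $\alpha$ be the point outside $\mathcal S_d$ that is closest to $\beta$. Then $s\alpha\in\mathcal S_d$ for all $s>1$ close to $1$. In particular, $\alpha$ is a boundary point of $\mathcal S_d$, and (2) provides $\zeta\in\mathbb T$ with $\alpha L_d(\zeta)=1$.

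Take the logarithmic derivative of (1), with gain $s\alpha$, at this fixed $\zeta$. By (4),

$$\varphi_{p_{d,s\alpha}}(\zeta)=\varphi_{p_{d,0}}(\zeta)+\frac{s}{s-1}\,\varphi_{L_d}(\zeta)\to-\infty\quad\text{as }s\downarrow1.$$

This contradicts *i*) of Lemma 2.1.

*Proof of v).* On $\mathbb T$, the function $|L_d|=|q/D|$ is continuous, symmetric under conjugation, zero at $1$, and not identically zero. It therefore attains a positive maximum at some $\xi=e^{\jmath\theta}$ with $\theta\in(0,\pi]$, independent of $d$. This maximum is $1/\alpha_\infty$. Let $\alpha_d$ denote either $\alpha_{d,\mathrm l}$ or $\alpha_{d,\mathrm u}$. Then (2) gives $|\alpha_d|\ge\alpha_\infty$.

Next, fix $r\in(0,1)$ with $q(r\xi)\ne0$. Applying *ii*) of Lemma 2.1 to $p_{d,\alpha_d}$ and using the triangle inequality on both sides yields

$$|\alpha_d|\Big(|q(r\xi)|-r^{n+d+1}|q(\xi/r)|\Big)\le r^n|D(\xi/r)|+r^{d+1}|D(r\xi)|.$$

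Since $r^d\to0$,

$$\limsup_{d\to\infty}|\alpha_d|\le\frac{r^n|D(\xi/r)|}{|q(r\xi)|}.$$

As $r\uparrow1$, the right side tends to $|D(\xi)/q(\xi)|=\alpha_\infty$. $\square$

The proof of Theorem 2.2 is now complete. Identity (3) also gives an explicit sufficient delay.

**Proposition 2.3.** Let

$$\kappa\triangleq\sum_\lambda\frac{1+|\lambda|}{1-|\lambda|},$$

where the sum is over the roots of $N$ in the open unit disk, counted with multiplicity. The conclusions of *iii*) and *iv*) of Theorem 2.2 hold for every $d\in\mathbb N$ such that $2d\ge\kappa+m-n-1$. In particular, they hold for all $d\in\mathbb N$ if $G$ has no zeros in the open unit disk.

**Proof.** At points of $\mathbb T$ where $q\neq0$, (3) gives $\varphi_q\le(m+1+\kappa)/2$ and $\varphi_D>n/2$. Therefore,

$$\varphi_{L_d}=\varphi_q-\varphi_D-(d+1)<\tfrac12(\kappa+m-n-1)-d\le0.$$

This is the inequality in (4), which is the only use of $d>\bar d$ in the proof of Theorem 2.2. $\square$

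**Example 2.4.** The transfer function $G(z)=(z+1)/z^2$ vanishes at $-1$ and is thus excluded in [1]. Here $\kappa=0$, so $\mathcal S_d$ is an interval for every delay. Since $|L_d(e^{\jmath\theta})|=2|\sin\theta|$, its endpoints converge to $\pm\frac12$. $\diamond$

## III. Time-Delayed Lur'e Model

Let $(A,B,C)$ be a minimal realization of $G$, and let $\operatorname{sat}(u)\triangleq\max\{-1,\min\{u,1\}\}$. With this saturation in the loop, the dynamics are

$$x_{k+1}=Ax_k+\alpha Bv_k,\qquad y_k=Cx_k,\qquad v_k=\operatorname{sat}(y_{k-d}-y_{k-d-1}).\tag{5}$$

The initial state consists of $x_0$ and the values $y_{-1},\ldots,y_{-d-1}$ stored in the delay and the filter.

On the basis of a describing-function argument, [1, Theorem 3.2] asserts that, if $x_0\ne0$ and $\alpha\notin[\alpha_{d,\mathrm l},\alpha_{d,\mathrm u}]$, then $y_k-\tau_k\to0$ for some nonconstant periodic sequence $\tau$. No such $\tau$ exists if $y_k\to0$. The next result thus refutes the assertion for every $G$ and $d$. It uses a stable eigenvector, as does [2, Example 5.1] for a particular system without delay.

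**Proposition 3.1.** Let $G$ be as in Section II, and let $d\in\mathbb N$. There exist $\alpha\notin[\alpha_{d,\mathrm l},\alpha_{d,\mathrm u}]$ and a solution of (5) such that $x_0\ne0$ and $y_k\to0$.

**Proof.** The point $1$ is an isolated zero of $L_d$. Hence, for $\lambda\in(\operatorname{spr}(D),1)$ close to $1$, the gain $\alpha\triangleq1/L_d(\lambda)$ lies outside $[\alpha_{d,\mathrm l},\alpha_{d,\mathrm u}]$. Define

$$x_k\triangleq\alpha\lambda^k(\lambda I-A)^{-1}B\quad(k\ge0),\qquad y_k\triangleq\alpha G(\lambda)\lambda^k\quad(k\ge-d-1).$$

For $k\ge0$, $y_{k-d}-y_{k-d-1}=\alpha L_d(\lambda)\lambda^k=\lambda^k\in(0,1]$. Thus $v_k=\lambda^k$, and (5) holds with $x_0\neq0$ and $y_k\to0$. $\square$

The exceptional initial states need not have measure zero.

**Example 3.2.** Let $G(z)=(7z-2)/z^2$, $d=0$, and $\alpha=-\frac16$. Since $\kappa=\frac95$, Proposition 2.3 shows that $\mathcal S_0$ is an interval. Since

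$$p_{0,\alpha}(z)=(z+2)(z-\tfrac12)(z-\tfrac13),$$

the gain $\alpha$ lies outside its closure. For $k\ge2$, (5) gives $y_k=-\frac16(7v_{k-1}-2v_{k-2})$, and thus

$$v_k=\operatorname{sat}\!\big(-\tfrac16(7v_{k-1}-9v_{k-2}+2v_{k-3})\big),\qquad k\ge3.\tag{6}$$

Let $y_{-1}=0$, and use observability to choose $x_0$ with $Cx_0=-5$ and $CAx_0=-\frac{25}{6}$. Then $(y_0,y_1,y_2)=(-5,-3,-\frac32)$, and the first three inputs to the saturation are $-5$, $2$, and $\frac32$. Hence $(v_0,v_1,v_2)=(-1,1,1)$ for all initial states in a neighborhood of this one.

The sequence $2^{3-k}-3^{2-k}$ has the same first three values, satisfies (6) with the saturation removed, and lies in $(0,1)$ for $k\ge3$. It therefore equals $v_k$. Consequently, $y_k\to0$ on a nonempty open set of initial states. $\diamond$

Sufficient conditions for a bounded, nonconvergent response from almost all initial states are given in [2, Theorem 4.6]. They include nonsingularity of the open-loop dynamics matrix, which fails in Example 3.2.

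## IV. Conclusions and Future Extensions

All five parts of [1, Theorem 2.2] were proved using continuity of roots and two identities for a linear factor, with no restriction on unit-circle zeros. The interval property follows from one logarithmic derivative, and the large-delay limit follows from one reflection inequality. The periodicity assertion [1, Theorem 3.2] was shown to be false as stated. Finding additional hypotheses under which the saturated loop is asymptotically periodic is a problem not resolved here.

## References

[1] J. Paredes, S. A. U. Islam, O. Kouba, and D. S. Bernstein, "A discrete-time, time-delayed Lur'e model with biased self-excited oscillations," arXiv:2003.03420, 2020.

[2] J. A. Paredes, S. A. U. Islam, O. Kouba, and D. S. Bernstein, "Self-excited dynamics of discrete-time Lur'e systems," arXiv:2109.12732, 2021.

[3] J. Paredes, O. Kouba, and D. S. Bernstein, "Self-excited dynamics of discrete-time Lur'e models with affinely constrained, piecewise-C¹ feedback nonlinearities," arXiv:2307.03851, 2023.

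[4] A. Rantzer, "Stability conditions for polytopes of polynomials," *IEEE Trans. Automat. Control*, vol. 37, pp. 79–89, 1992.

[5] M. Marden, *Geometry of Polynomials*, 2nd ed. American Mathematical Society, 1966.

[6] D. W. Boyd, "Small Salem numbers," *Duke Math. J.*, vol. 44, pp. 315–328, 1977.

[7] K. G. Hare and J. Jankauskas, "On Newman and Littlewood polynomials with prescribed number of zeros inside the unit disk," arXiv:1910.13994, 2019.

[8] M. Lichtner, M. Wolfrum, and S. Yanchuk, "The spectrum of delay differential equations with large delay," *SIAM J. Math. Anal.*, vol. 43, pp. 788–802, 2011.
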